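# Approximate Linear Programs for Network Revenue Management: An Approximation Scheme for Dense Hub Networks and an Exponential Lower Bound for Sparse Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine and separable value function approximations give compact linear programs for network revenue management, but their upper bounds can exceed the optimal expected revenue by a constant factor. We ask whether a tractable choice of basis functions can close this gap. We consider hub networks with a fixed number of trunk legs, in which an itinerary uses at most two other legs. Demand is independent over time and may be nonstationary. We call it dense if, in each time period, no spoke leg or pair of spoke legs receives more than a constant multiple of an even share of the requests.

Under dense demand, basis functions that involve $d$ spoke legs and the trunk legs close the gap to $O(d^{-1/8})$ times the largest fare per expected request, uniformly in the number of legs, the capacities and the horizon. A reduced linear program attains the same accuracy, and so does a policy that we construct. Both take polynomial time for fixed $d$. With bounded load factors and fare ratios, this gives a polynomial-time approximation scheme for the dynamic program, even when each leg has one seat.

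Density cannot be dropped. There are single-hub networks on which any basis chosen before the fares are known needs exponentially many functions to bring the relative gap below a fixed constant.

## 1 Introduction

The dynamic program for network revenue management keeps track of the remaining capacity on every flight leg, so it can be solved only for very small networks. Approximate linear programming is a standard response. One restricts the value functions to the span of a few basis functions and substitutes them into the linear programming form of the dynamic program. Adelman (2007) does so with affine functions and obtains time-dependent bid prices, together with an upper bound on the optimal expected revenue.

The resulting linear program has exponentially many constraints. Tong and Topaloglu (2014) show that it is equivalent to a compact linear program over expected remaining capacities, and they test it on networks with one and two hubs. Vossen and Zhang (2015) and Kunnumkal and Talluri (2016) obtain compact forms for separable approximations, whose bound equals the Lagrangian bound of Topaloglu (2009). These results settle how to compute the bounds, but the bounds need not be accurate. We give a symmetric single-hub example in which all of them are too high by 26% as the network grows. It is natural to ask whether richer basis functions can make the error arbitrarily small while keeping the linear program compact.

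In this paper, we answer this question for hub networks with dense demand and show that the answer changes without density.

- **A convergent hierarchy.** We use basis functions that depend on the trunk legs and on $d$ spoke legs at a time, and we give a reduced linear program of polynomial size for fixed $d$. Under dense demand, its gap per expected request is $O(d^{-1/8})$ times the largest fare. The constant depends only on the density parameter and the number of trunk legs.
- **An approximation scheme.** We construct a policy whose revenue is within the same error of the reduced linear program. If load factors and fare ratios are also bounded, then we obtain a $1-\epsilon$ fraction of the optimal expected revenue in polynomial time for every fixed $\epsilon>0$. Capacities need not be large.
- **An exponential lower bound.** On certain single-hub networks with $m$ legs and sparse demand, every basis with $2^{\gamma m}$ functions leaves a relative gap of $\gamma$ for some choice of fares, where $\gamma>0$ is an absolute constant. This result uses no complexity assumption.

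The exponent of our running time grows like $\epsilon^{-8}$, so the scheme is not meant for direct use. Also, our policy is in general built from small dynamic programs. We make no claim about the greedy policy of the approximate linear program.

Several papers explore nonseparable bases. Zhang et al. (2022) associate basis functions with itineraries, Laumer and Barz (2023) use subnetworks and propose an approximate reduction, and Adelman et al. (2025) generate basis functions dynamically. We are not aware of an earlier convergence guarantee that is uniform in the size of the network. Among policies, Talluri and van Ryzin (1998) prove asymptotic optimality as capacities grow. Ma et al. (2020) guarantee a $1/(1+L)$ fraction of the optimum when itineraries use at most $L$ legs, and Ma, MacRury and Zhang (2024) improve this constant. Cetin et al. (2025) nearly solve the relaxation with fractional sales and round its solution. Anari et al. (2019) give an approximation scheme for laminar constraints of constant depth. Papadimitriou et al. (2021) show that the optimal policy for online stochastic matching is PSPACE-hard to approximate within some constant. Large networks are studied by Balseiro et al. (2021) for relocating resources and by Ma, MacRury and Nuti (2024) for contention resolution. Mean-field approximations of control problems are available under symmetry (Gast et al. 2012) or convexity (Jackson and Lacker 2023), neither of which we assume.

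Our proofs borrow from the study of static dense optimization problems. Sampling is used there by Arora et al. (1999) and Alon et al. (2003), and hierarchies of local distributions by Fernandez de la Vega and Kenyon-Mathieu (2007) and Yoshida and Zhou (2014). Removing correlations by conditioning is due to Montanari (2008) and Raghavendra and Tan (2012). The new difficulty is that an approximate linear program only matches moments from one time period to the next, so its solution provides no stochastic process to condition on. We supply such a process through the dynamic program of a small random network. The feedback correction in our policy is similar in spirit to that of Blikstad et al. (2024). The lower bound combines a gadget modeled on Papadimitriou et al. (2021), parity constraints as in Grigoriev (2001), and an averaging argument in the spirit of Sherstov (2011) and Chan et al. (2016).

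Section 2 describes the model. Section 3 gives the linear programs and states the main theorem. Section 4 bounds the reduced linear program by the value of a sampled network. Section 5 converts that value into a plan with independent legs, and Section 6 converts the plan into a policy. Section 7 proves the lower bound, and Section 8 concludes.

## 2 Problem Formulation

The set of flight legs is $\mathcal L$, the set of itineraries is $\mathcal J$, and the time periods are $1,\ldots,\tau$. Leg $i$ has integer capacity $1\le c_i\le\tau$. Itinerary $j$ has fare $f_j\in[0,\bar f]$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$. We write $a_j=(a_{ij})_{i\in\mathcal L}$. At most one request arrives in period $t$, and it is for itinerary $j$ with probability $p_{jt}$, independently of other periods. We let $g_t=\sum_jp_{jt}\le1$, so that $D=\sum_tg_t$ is the expected number of requests.

For remaining capacities $x$, the feasible decisions are $\mathcal U(x)=\{u\in\{0,1\}^{\mathcal J}:u_ja_j\le x\ \forall j\}$. The optimal expected revenue is $V_1(c)$, where $V_{\tau+1}=0$ and

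$$V_t(x)=\max_{u\in\mathcal U(x)}\Big\{V_{t+1}(x)+\sum_jp_{jt}\big[f_ju_j+V_{t+1}(x-u_ja_j)-V_{t+1}(x)\big]\Big\}.\tag{1}$$

In a *hub network*, $\mathcal L$ is partitioned into a set $\mathcal S$ of $m$ spoke legs and a set $\mathcal H$ of $h$ trunk legs. Each itinerary uses at most two spoke legs and any of the trunk legs. For $\kappa\ge1$, the demand is *$\kappa$-dense* if, for every $t$ and all distinct $i,k\in\mathcal S$,

$$\sum_ja_{ij}\,p_{jt}\le\frac{\kappa g_t}{m},\qquad\sum_ja_{ij}\,a_{kj}\,p_{jt}\le\frac{\kappa g_t}{m^2}.\tag{2}$$

The two topologies tested by Tong and Topaloglu (2014) have $h=0$ and $h=2$. On these topologies, (2) holds with a constant $\kappa$ whenever, in each period, the request probabilities of the origin-destination pairs are within a constant factor of each other. Condition (2) imposes no symmetry on capacities or fares.

We often describe a policy by a rule that *approves* requests without consulting the actual capacities. An approved request is served if its seats are available. If $N_i$ approved requests use leg $i$, then at most $[N_i-c_i]^+$ of them find this leg sold out. Therefore,

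$$\text{expected revenue}\ \ge\ \mathbb E\{\text{total fare of approved requests}\}-\bar f\sum_{i\in\mathcal L}\mathbb E[N_i-c_i]^+.\tag{3}$$

## 3 Approximate Linear Program

Given linear spaces $\mathcal B_1,\ldots,\mathcal B_\tau$ of functions of the state, the approximate linear program is

$$\begin{aligned}\min\quad&\vartheta_1(c)\\ \text{subject to}\quad&\vartheta_t(x)\ge\vartheta_{t+1}(x)+\sum_jp_{jt}\big[f_ju_j+\vartheta_{t+1}(x-u_ja_j)-\vartheta_{t+1}(x)\big]\quad\forall\,t,\ x,\ u\in\mathcal U(x),\end{aligned}\tag{4}$$

with $\vartheta_t\in\mathcal B_t$ and $\vartheta_{\tau+1}=0$. By backward induction, every feasible solution satisfies $\vartheta_t\ge V_t$.

At *level $d$*, we let each $\mathcal B_t$ be spanned by the functions that depend only on the capacities of $R\cup\mathcal H$, for some $R\subseteq\mathcal S$ with $|R|\le d$. We denote the optimal value of (4) at this level by $Z_d^{\rm ALP}$.

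To obtain a compact program, we use a superscript $R$ for the restriction of a vector to $R\cup\mathcal H$. The variable $w_t^R(x)$ represents the probability that these legs have capacities $x$ in period $t$. The variable $y_{jt}^R(x)$ represents the probability that, in addition, itinerary $j$ is open. Variables indexed outside the state space are zero. The reduced linear program is

$$\begin{aligned}Z_d=\max\quad&\sum_t\sum_jp_{jt}\,f_j\sum_xy_{jt}^{\emptyset}(x)&&\text{(5a)}\\ \text{subject to}\quad&w_1^R(x)=\mathbf 1(x=c^R)&&\text{(5b)}\\ &w_{t+1}^R(x)=w_t^R(x)+\sum_jp_{jt}\big[y_{jt}^R(x+a_j^R)-y_{jt}^R(x)\big]&&\text{(5c)}\\ &0\le y_{jt}^R(x)\le\mathbf 1(x\ge a_j^R)\,w_t^R(x)&&\text{(5d)}\\ &w_t^Q,\ y_{jt}^Q\text{ are the marginals of }w_t^R,\ y_{jt}^R\text{ for }Q\subseteq R,&&\text{(5e)}\end{aligned}$$

where the constraints range over all $t,j,x$ and $|R|\le d$. Its size is polynomial for fixed $d$ and $h$.

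The dual of (4) has a nonnegative weight for each $(t,x,u)$, and its constraints say that the marginals of these weights satisfy (5b) and (5c). The marginals also satisfy (5d) and (5e), and they have the same objective value. Hence $V_1(c)\le Z_d^{\rm ALP}\le Z_d$.

The first level is not enough, even under dense demand. Consider $N$ inbound and $N$ outbound legs with one seat each. In each of $N$ periods, a uniformly chosen inbound-outbound pair is requested at fare one. This demand is 4-dense. With unit capacities, separable functions are affine, so $Z_1^{\rm ALP}$ is the value of problem (11) in Tong and Topaloglu (2014). In that problem, it is feasible to set every expected capacity and every opening probability in period $t$ to $(1-1/N)^{t-1}$. Thus $Z_1^{\rm ALP}\ge(1-1/e)N$.

On the other hand, with $r$ seats left on each side, a sale occurs with probability at most $(r/N)^2$. The expectation of $1/(r+1)$ therefore grows by at most $1/N^2$ per period and ends at no more than $2/N$. Jensen's inequality gives $V_1(c)\le N/2+1$, in line with the familiar behavior of greedy matching in random graphs. The ratio of the bound to the optimum is thus at least $2(1-1/e)>1.26$ in the limit.

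Our main result shows that higher levels remove such gaps at a rate that does not depend on the size of the problem.

**Theorem 1** *For every $\kappa\ge1$ and $h\ge0$, there is a constant $C$ with the following property. For every hub network with $h$ trunk legs and $\kappa$-dense demand, and every $d\ge1$, there is a randomized policy whose expected revenue $\mathrm{Rev}$ satisfies*

$$Z_d-C\,\bar f\,D\,d^{-1/8}\ \le\ \mathrm{Rev}\ \le\ V_1(c)\ \le\ Z_d^{\rm ALP}\ \le\ Z_d.$$

*The policy can be computed and run in time polynomial in the input size, with exponent $O(d+h)$.*

The additive guarantee becomes multiplicative when load factors and fares are bounded.

**Corollary 2** *Fix $\kappa$, $h$ and $\alpha\ge1$. Consider the instances in Theorem 1 with $\sum_{t,j}a_{ij}p_{jt}\le\alpha c_i$ for every leg $i$ and $\sum_{t,j}p_{jt}f_j\ge\bar fD/\alpha$. For every $\epsilon\in(0,1)$, a level $d=O(\epsilon^{-8})$ gives $\mathrm{Rev}\ge(1-\epsilon)V_1(c)$ and $Z_d\le(1+\epsilon)V_1(c)$. In particular, these instances admit a polynomial-time approximation scheme.*

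**Proof** Let $L=h+2$ and approve each request with probability $1/(2L\alpha)$. By Markov's inequality, any given leg is sold out at the start of a period with probability at most $1/(2L)$. An approved request is therefore served with probability at least $1/2$, which gives $V_1(c)\ge\bar fD/(4L\alpha^2)$. The result follows from Theorem 1. □

## 4 Sampling the Flight Legs

We prove Theorem 1 in this section and the next two. We scale the fares so that $\bar f=1$, and constants in $O(\cdot)$ depend only on $\kappa$ and $h$. We let $n=\lfloor d^{1/8}\rfloor$ and $\Gamma=D/m$. Our goal is a policy with revenue at least $Z_d-O(D/n)$. Since $Z_d\le D$, we may assume that $n$ exceeds any given constant.

Fix an optimal solution to (5). If a function $\varphi$ of the state depends on at most $d$ spoke legs, then we write $w_t[\varphi]=\sum_xw_t^R(x)\varphi(x)$ for any admissible $R$ containing these legs. We define $y_{jt}[\varphi]$ in the same way. By (5e), the choice of $R$ does not matter. Each $w_t^R$ is a probability distribution, and

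$$0\le y_{jt}[\varphi]\le w_t[\varphi]\ \text{ if }\varphi\ge0,\qquad w_t[\varphi]-w_{t+1}[\varphi]=\sum_jp_{jt}\,y_{jt}\big[\varphi(x)-\varphi(x-a_j)\big].\tag{6}$$

### 4.1 Three Simple Cases

If $m\le d$, then opening $j$ in state $x$ with probability $y_{jt}^{\mathcal S}(x)/w_t^{\mathcal S}(x)$ earns exactly $Z_d$.

If $\Gamma\ge n^2$, then we approve a request for $j$ in period $t$ with probability $y_{jt}[1]$. Applying (6) to $\varphi(x)=x_i$ shows that $\mathbb EN_i\le c_i$. Since $N_i$ is a sum of independent indicators, $\mathbb E[N_i-c_i]^+\le\sqrt{\mathbb EN_i}$. The loss in (3) is at most $m\sqrt{\kappa\Gamma}+h\sqrt D=O(D/n)$.

If $\Gamma\le1/n$, then we approve with probability $y_{jt}^\emptyset(x)/w_t^\emptyset(x)$, where $x$ is the vector of trunk capacities net of all approvals so far. The approved fares have expectation $Z_d$, and no trunk leg is exceeded. For a spoke leg, $\mathbb E[N_i-c_i]^+\le\mathbb E\binom{N_i}{2}\le(\kappa\Gamma)^2/2$. The loss is $O(m\Gamma^2)=O(D/n)$.

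From now on, we assume that $m>d$ and $1/n<\Gamma<n^2$. We set

$$q=\lceil n^6\log^2n\rceil,\qquad\theta=q/m.$$

For large $n$, we have $2q\le d$ and $\theta\le1/n\le1/(3\kappa)$.

### 4.2 The Sampled Network

Order the spoke legs of each itinerary arbitrarily. Let $a_j'$ indicate that $j$ has at least one spoke leg, and let $a_j''$ indicate that it has two. We attach to each request an ordered pair of spoke legs, called its *anchors*. The anchors are the spoke legs of the itinerary, with missing entries drawn independently and uniformly from $\mathcal S$. A drawn entry consumes no seat. Let $P_t(j,i,k)$ be the probability of a request for $j$ with anchors $(i,k)$ in period $t$. By (2),

$$\sum_jP_t(j,i,k)\le3\kappa g_t/m^2.\tag{7}$$

The *sampled network* has $q$ slots. Slot $b$ is a copy of spoke leg $T_b$, where the types $T_1,\ldots,T_q$ are independent and uniform on $\mathcal S$. Given the types, a request $(j,b,b')$ with $b\ne b'$ arrives in period $t$ with probability

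$$\rho_t(j,b,b')=\frac{m}{q-1}\,P_t(j,T_b,T_{b'}).$$

These probabilities add up to at most $3\kappa\theta g_t\le1$. A given slot is involved with probability at most $6\kappa g_t/m$. Averaged over the types, the expected total number of requests is $\theta D=q\Gamma$.

The state is $(\xi,z)\in\mathbb Z^q\times\mathbb R^{\mathcal H}$. Serving $(j,b,b')$ earns $f_j$ and subtracts $a_j'$ from $\xi_b$, $a_j''$ from $\xi_{b'}$, and $a_{lj}$ from each $z_l$. We write $\Delta_{jbb'}W$ for the resulting decrease in a function $W$. Overselling is allowed at a terminal cost of one per unit. Given the types, the value functions are

$$W_t=W_{t+1}+\sum_{j,\,b\ne b'}\rho_t(j,b,b')\,[f_j-\Delta_{jbb'}W_{t+1}]^+,\qquad W_{\tau+1}(\xi,z)=-\sum_b[-\xi_b]^+-\sum_l[-z_l]^+.\tag{8}$$

Each $W_t$ is an average of maxima of translates of $W_{t+1}$, up to constants. Hence it is nondecreasing and 1-Lipschitz in each coordinate. It is also invariant under permuting the slots together with their types. We define

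$$\tilde V=\theta^{-1}\,\mathbb E\,W_1\big((c_{T_b})_b,\ (\theta c_l)_{l\in\mathcal H}\big).$$

To compare $\tilde V$ with $Z_d$, we perturb the state in two ways. First, let $\bar W_t(\xi,z)$ be the average of $W_t(\xi,z-\eta)$ over $\eta$ uniform on $[0,n]^{\mathcal H}$. Its partial derivatives $\partial_l\bar W_t$ in $z$ lie in $[0,1]$. They are $(1/n)$-Lipschitz in the $\ell_1$ norm, since a shift by $v$ changes the law of $\eta$ by at most $\|v\|_1/n$ in total variation.

Second, give each slot an independent geometric variable $\zeta_b$ with $\mathbb P\{\zeta_b=r\}=(1-n^{-2})\,n^{-2r}$ for $r\ge0$. For bounded $\varphi$,

$$\mathbb E\,\varphi(\zeta_b+1)=\mathbb E\{\Lambda_b\,\varphi(\zeta_b)\},\qquad\text{where }\Lambda_b=n^2\,\mathbf 1(\zeta_b\ge1),\quad\mathbb E\Lambda_b=1,\quad\mathbb E\Lambda_b^2=n^2.\tag{9}$$

We call $M_b=(T_b,\zeta_b)$ the *mark* of slot $b$. The next lemma says that the solution to (5) can hardly detect the resampling of one or two marks inside a bounded symmetric function.

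**Lemma 3** *Let $A$ be a nonempty subset of $\{1,2\}$, and let $M'$ be obtained from $M$ by independently resampling the marks in $A$. Suppose that $\varphi(M,x)\in[0,1]$ is symmetric in the marks indexed by $Q=A\cup\{3,\ldots,q\}$ and depends on $x$ only through the legs $T_1,\ldots,T_q$ and the trunk legs. Then, for all nonnegative weights $L_j=L_j(M_1,M_2)$,*

$$\Big|\,\mathbb E\sum_jL_j\,y_{jt}\big[\varphi(M,\cdot)-\varphi(M',\cdot)\big]\Big|\le\frac{4}{\sqrt{q-1}}\,\Big(\mathbb E\Big(\sum_jL_j\Big)^2\Big)^{1/2}.$$

**Proof** Draw two independent arrays of marks $M^0$ and $M^1$. For $\omega\in\{0,1\}^Q$, let $M^\omega$ take mark $b$ from $M^{\omega_b}$ if $b\in Q$ and from $M^0$ otherwise. For $b\in Q$, define

$$\hat\varphi_b(x)=2^{-|Q|}\sum_\omega(-1)^{\omega_b}\varphi(M^\omega,x).$$

Bessel's inequality gives $\sum_{b\in Q}\hat\varphi_b(x)^2\le1$ for every $x$. Together, these functions depend on at most $2q\le d$ spoke legs, so $\sum_bw_t[\hat\varphi_b^2]\le1$. By symmetry, $\mathbb E\,w_t[\hat\varphi_b^2]\le1/(q-1)$.

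The average of $\varphi(M^\omega,x)$ over the $\omega$ that are zero on $A$, minus its average over the $\omega$ that are one on $A$, equals $2\sum_{b\in A}\hat\varphi_b(x)$. Thus the expectation in the lemma equals $2\sum_{b\in A}\mathbb E\sum_jL_j(M_1^0,M_2^0)\,y_{jt}[\hat\varphi_b]$. By (6), we have $|y_{jt}[\hat\varphi_b]|\le w_t[|\hat\varphi_b|]\le w_t[\hat\varphi_b^2]^{1/2}$. The Cauchy-Schwarz inequality completes the proof. □

We now use the value functions of the sampled network as a potential for problem (5).

**Proposition 4** *We have $Z_d\le\tilde V+O(D/n)$.*

**Proof** We regard any function of $(\xi,z)$ as a function of the marks and of the original state $x$, by evaluating it at $\xi_b=x_{T_b}-\zeta_b$ and $z_l=\theta x_l$. Let $\Phi_t=\theta^{-1}\mathbb E\,w_t[\bar W_t]$. Monotonicity gives $\Phi_1\le\tilde V$. Since $x\ge0$ and $D>m/n$,

$$\Phi_{\tau+1}\ge-\theta^{-1}(q\,\mathbb E\zeta_1+hn)\ge-O(m/n^2)\ge-O(D/n).$$

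It is therefore enough to show that $\Phi_t-\Phi_{t+1}\ge\sum_jp_{jt}f_j\,y_{jt}[1]-O(g_t/n)$.

Write $F=\bar W_{t+1}$ and $\nabla_bF(\xi,z)=F(\xi,z)-F(\xi-e_b,z)\in[0,1]$, where $e_b$ is a unit vector. Define

$$B=\sum_jp_{jt}\Big\{\sum_{i\in\mathcal S}a_{ij}\,\mathbb E\big\{y_{jt}[\nabla_1F]\,\big|\,T_1=i\big\}+\sum_{l\in\mathcal H}a_{lj}\,\mathbb E\,y_{jt}[\partial_lF]\Big\}.$$

The desired inequality is the sum of the two estimates

$$\theta^{-1}\mathbb E\{w_t[F]-w_{t+1}[F]\}=B+O(g_t/n),\tag{10}$$

$$\theta^{-1}\mathbb E\,w_t[\bar W_t-F]\ge\sum_jp_{jt}f_j\,y_{jt}[1]-B-O(g_t/n).\tag{11}$$

For (10), we use the identity in (6). Replacing $x$ by $x-a_j$ lowers each $z_l$ by $\theta a_{lj}$. It also lowers $\xi_b$ by one for each $b$ in the set $K$ of slots whose type is used by $j$. We have $\mathbb P\{K\ne\emptyset\}\le2\theta$ and $\mathbb E\{|K|\,\mathbf 1(|K|\ge2)\}\le4\theta^2$. Lowering $\xi$ first and $z$ second shows that the decrease in $F$ is

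$$\sum_{b\in K}\nabla_bF+\theta\sum_la_{lj}\,\partial_lF+O\big(|K|\,\mathbf 1(|K|\ge2)+\theta\,\mathbf 1(K\ne\emptyset)+\theta^2\big),$$

uniformly in $x$. The error has expectation $O(\theta^2)$. By symmetry,

$$\mathbb E\sum_{b\in K}y_{jt}[\nabla_bF]=\theta\sum_{i\in\mathcal S}a_{ij}\,\mathbb E\{y_{jt}[\nabla_1F]\mid T_1=i\}.$$

Multiplying by $p_{jt}/\theta$ and summing over $j$ gives (10).

For (11), we average (8) over $\eta$ and use Jensen's inequality to get $\bar W_t-F\ge\sum\rho_t(j,b,b')[f_j-\Delta_{jbb'}F]^+$. By (6), $w_t[\varphi^+]\ge y_{jt}[\varphi]$. By the symmetry of the $q(q-1)$ pairs of slots, the left side of (11) is at least

$$\mathbb E\sum_jm^2P_t(j,T_1,T_2)\,y_{jt}[f_j-\Delta_{j12}F].$$

The fare terms add up to $\sum_jp_{jt}f_j\,y_{jt}[1]$. For the other terms, we write

$$\Delta_{j12}F=a_j'\,\nabla_1F(\xi,z)+a_j''\,\nabla_2F(\xi-e_1,z)+\sum_la_{lj}\,\partial_lF(\xi-a_j'e_1-a_j''e_2,z)+O(1/n).$$

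Lowering $\xi_b$ by one is the same as raising $\zeta_b$ by one. By (9), we can remove each shift on the right side by inserting the corresponding factor $\Lambda_b$.

We then apply Lemma 3 to $\nabla_1F$ with $A=\{2\}$, to $\nabla_2F$ with $A=\{1\}$, and to each $\partial_lF$ with $A=\{1,2\}$. In each case, (7) gives $\sum_jL_j\le3\kappa g_t(1+\Lambda_1)(1+\Lambda_2)$, whose root mean square is $O(g_tn^2)$. Resampling therefore changes each term by $O(g_tn^2/\sqrt q)=O(g_t/n)$.

Every inserted factor $\Lambda_b$ belongs to a resampled slot, so it is now independent of everything else and averages to one. Finally, $P_t(j,i,k)>0$ forces $i$ to be the first spoke leg of $j$ when $a_j'=1$, and $k$ to be the second when $a_j''=1$. The resampled terms thus add up to $B$, which proves (11). □

## 5 Decoupling the Flight Legs

The optimal policy for the sampled network can correlate the slots, and it can exploit the particular types that were drawn. In this section, we show that neither ability is worth much.

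A *plan* consists of numbers $\delta_{it}(r)\in[0,1]$ and $u_t(j,i,k,r,r')\in[0,1]$, with $\delta_{it}(0)=0$. The first set defines, for each spoke leg $i$, a Markov chain that starts at $c_i$ and moves from $r$ to $r-1$ in period $t$ with probability $\delta_{it}(r)$. Let $\mu_{it}$ be its law at the start of period $t$. The second set gives the probability of approving a request for $j$ whose anchors $i$ and $k$ are in states $r$ and $r'$. If the chains were independent, then the approval rates would be

$$\sigma_t(j,i,k,r,r')=P_t(j,i,k)\,\mu_{it}(r)\,\mu_{kt}(r')\,u_t(j,i,k,r,r').$$

For any array with these indices, let $\mathrm{rev}(\sigma)$ be the sum of its entries weighted by $f_j$. For $l\in\mathcal H$, let $\mathrm{use}_l(\sigma)$ be the sum weighted by $a_{lj}$. For $i\in\mathcal S$, let

$$\mathrm{use}_{itr}(\sigma)=\sum_{j,k,r'}\big[a_j'\,\sigma_t(j,i,k,r,r')+a_j''\,\sigma_t(j,k,i,r',r)\big].$$

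The value of a plan charges for consumption that the trunk capacities or the chains do not cover:

$$\mathrm{Val}=\mathrm{rev}(\sigma)-\sum_{l\in\mathcal H}[\mathrm{use}_l(\sigma)-c_l]^+-\sum_{i,t,r}[\mathrm{use}_{itr}(\sigma)-\mu_{it}(r)\,\delta_{it}(r)]^+.\tag{12}$$

**Proposition 5** *A plan with $\mathrm{Val}\ge\tilde V-O(D/n)$ can be computed in polynomial time with exponent $O(d+h)$.*

**Proof** Run the sampled network under the optimal rule that serves $(j,b,b')$ when $f_j>\Delta_{jbb'}W_{t+1}$. Lowering a nonpositive coordinate by one lowers $W_{t+1}$ by exactly one. Hence the slot states $\xi_{bt}$ stay nonnegative, and at most $\theta c_l+1$ units are sold on trunk leg $l$. The expected fare collected is at least $\theta\tilde V$. The law of the whole process is invariant under permutations of the slots.

*Step 1: Coarse histories.* Divide the periods into consecutive epochs, closing an epoch as soon as its sum of $g_t/m$ reaches $1/n$. There are at most $n\Gamma+1\le2n\Gamma$ epochs. Let $N_b$ be the vector of sales on slot $b$ by epoch. Let $\hat\xi_{bt}$ be the state of slot $b$ at the start of the epoch containing $t$. Then $\hat\xi_{bt}$ is a function of $(T_b,N_b)$, and $\mathbb P\{\hat\xi_{bt}\ne\xi_{bt}\}\le6\kappa/n$.

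We write $H$ for entropy and $I$ for mutual information. A nonnegative integer random variable with mean $\nu$ has entropy at most $\log(1+\nu)+\nu\log(1+1/\nu)$, which is increasing and concave in $\nu$. The expected total sales on a slot are at most $6\kappa\Gamma$. Summing over the epochs for the first bound, and using $\Gamma<n^2$ for the second, we get

$$H(N_b)=O(\Gamma\log n),\qquad H(\hat\xi_{bt}\mid T_b)=O(\log n).\tag{13}$$

*Step 2: A random plan.* Let $\bar s=\lceil n^2\log n\rceil$, and draw $s$ uniformly from $\{0,\ldots,\bar s-1\}$, independently of the process. We *reveal* slots $3,\ldots,s+2$ by setting $Y=\big(s,(T_b,N_b)_{b=3}^{s+2}\big)$. Given $Y$, the unrevealed slots are exchangeable. Each value of $Y$ defines a plan through

$$\delta_{it}(r)=\mathbb P\{\xi_{1,t+1}=r-1\mid T_1=i,\ \xi_{1t}=r,\ Y\},$$

$$u_t(j,i,k,r,r')=\mathbb P\{(j,1,2)\text{ would be served in period }t\mid T_1=i,\ T_2=k,\ \xi_{1t}=r,\ \xi_{2t}=r',\ Y\},$$

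where undefined conditional probabilities are zero. By induction on $t$, $\mu_{it}$ is the law of $\xi_{1t}$ given $T_1=i$ and $Y$, whenever this law is defined.

*Step 3: Near independence.* Fix $s$ and let $Y^+=(Y,T_2,N_2)$. The $q-s-1$ types not listed in $Y^+$ are independent of each other and of the listed types. Their mutual informations with $Y^+$ therefore add up to at most $(s+1)H(N_2)$. By symmetry and (13),

$$I(T_1;Y)+I(T_1;T_2,N_2\mid Y)=I(T_1;Y^+)=O(\bar s\,\Gamma\log n/q)=O(n^{-2}).\tag{14}$$

This bound also holds after averaging over $s$.

Next, write $Y_s$ for $Y$ with a fixed value of $s$. Exchangeability gives

$$I(\hat\xi_{1t};T_2,N_2\mid T_1,Y_s)=H(\hat\xi_{1t}\mid T_1,Y_s)-H(\hat\xi_{1t}\mid T_1,Y_{s+1}).$$

The right side telescopes, so by (13) its average over $s$ is $O(\log n/\bar s)=O(n^{-2})$. With (14) and the chain rule, we obtain $I(T_1,\hat\xi_{1t};T_2,\hat\xi_{2t}\mid Y)=O(n^{-2})$.

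By Pinsker's inequality, the conditional law of these two pairs is within expected $\ell_1$ distance $O(1/n)$ of the product of its marginals. Replacing $\hat\xi$ by $\xi$ costs another $O(1/n)$. Letting $\pi_i=m\,\mathbb P\{T_1=i\mid Y\}$, Pinsker's inequality and (14) also give $\mathbb E\sum_i|\pi_i-1|=O(m/n)$. Combining these estimates, for every $t$,

$$\mathbb E\sum_{i,k,r,r'}\Big|\mathbb P\{T_1=i,T_2=k,\xi_{1t}=r,\xi_{2t}=r'\mid Y\}-\frac{\mu_{it}(r)\,\mu_{kt}(r')}{m^2}\Big|=O(1/n).\tag{15}$$

*Step 4: The effect of conditioning on arrivals.* Since $Y$ contains information about the future, conditioning on it changes the arrival probabilities. Let $\rho_t^Y$ be the law of the period $t$ request given all types, all earlier requests and $Y$. By the chain rule,

$$\sum_t\mathbb E\,\mathrm{KL}(\rho_t^Y\,\|\,\rho_t)\le H(Y\mid s,T_1,\ldots,T_q)=O(\bar s\,\Gamma\log n).$$

The Kullback-Leibler divergence dominates $\sum(\sqrt{\rho_t^Y}-\sqrt{\rho_t})^2$. Summed over periods and requests, both $\rho^Y$ and $\rho$ have expected mass $\theta D=q\Gamma$. The Cauchy-Schwarz inequality then yields

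$$\theta^{-1}\,\mathbb E\sum_{t,j,\,b\ne b'}|\rho_t^Y(j,b,b')-\rho_t(j,b,b')|=O\big(D\sqrt{\bar s\log n/q}\big)=O(D/n).\tag{16}$$

Consider the period $t$ sales of $j$ on ordered pairs of unrevealed slots with types $(i,k)$ and states $(r,r')$. Let $\tilde\sigma_t(j,i,k,r,r')$ be $\theta^{-1}$ times their expected number given $Y$. This expectation is computed with $\rho_t^Y$. If we use $\rho_t$ in its place, then by exchangeability we obtain

$$\frac{(q-s)(q-s-1)}{q(q-1)}\;m^2P_t(j,i,k)\;\mathbb P\{T_1=i,T_2=k,\xi_{1t}=r,\xi_{2t}=r'\mid Y\}\;u_t(j,i,k,r,r').$$

The total expected error of this substitution is bounded by (16), and the leading fraction is $1-O(\bar s/q)$. Using (7) and (15), we conclude that

$$\mathbb E\|\tilde\sigma-\sigma\|_1=O(D/n).\tag{17}$$

*Step 5: The value of the plan.* The expected number of requests that involve a revealed slot is at most $6\kappa\bar s\Gamma$. Thus $\mathbb E\,\mathrm{rev}(\tilde\sigma)\ge\tilde V-O(D\bar s/q)$. For every value of $Y$, we have $\mathrm{use}_l(\tilde\sigma)\le c_l+1/\theta$, where $1/\theta=D/(q\Gamma)=O(D/n)$. By (17), the first two terms in (12) have total expectation at least $\tilde V-O(D/n)$.

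For the last term, the conditional expected number of unrevealed slots of type $i$ that leave state $r$ in period $t$ is $(q-s)\,\pi_i\,\mu_{it}(r)\,\delta_{it}(r)/m$. Hence $\mu_{it}(r)\,\delta_{it}(r)\ge\mathrm{use}_{itr}(\tilde\sigma)/\max\{1,\pi_i\}$, which implies

$$[\mathrm{use}_{itr}(\sigma)-\mu_{it}(r)\,\delta_{it}(r)]^+\le|\mathrm{use}_{itr}(\sigma)-\mathrm{use}_{itr}(\tilde\sigma)|+|\pi_i-1|\,\mathrm{use}_{itr}(\sigma).$$

By (2), $\sum_{t,r}\mathrm{use}_{itr}(\sigma)\le\kappa\Gamma$. The right side, summed over $i,t,r$, thus has expectation $O(D/n)+O(\Gamma m/n)=O(D/n)$. Therefore $\mathbb E\,\mathrm{Val}\ge\tilde V-O(D/n)$, and some value of $Y$ attains this bound.

*Step 6: Computation.* There are $m^q$ type vectors. For each one, the sampled network has at most $(\tau+1)^{q+h}$ reachable states. Recording the epoch sales of the revealed slots multiplies this number by at most $(\tau+1)^{2\bar sn^3}$, and $2\bar sn^3\le d$. We can therefore solve (8), compute the plan for every value of $Y$ by forward recursion, and select the best plan within the stated time. □

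## 6 Constructing the Policy

If we simply applied the approval probabilities of a plan to the actual capacities, then small deviations could grow over time. To prevent this, the policy keeps a *shadow capacity* $X_{it}$ for each spoke leg and forces it to follow the chain in the plan.

We start with $X_{i1}=c_i$. When a request for $j$ arrives in period $t$, we draw its anchors $(i,k)$ and approve it with probability $u_t(j,i,k,X_{it},X_{kt})$. Given the past, the probability that a request using spoke leg $i$ is approved is

$$\lambda_{it}=\sum_{j,k}\big[a_j'\,P_t(j,i,k)\,u_t(j,i,k,X_{it},X_{kt})+a_j''\,P_t(j,k,i)\,u_t(j,k,i,X_{kt},X_{it})\big].$$

If such a request is approved, then we lower $X_{it}$ by one with probability $\min\{1,\delta_{it}(X_{it})/\lambda_{it}\}$. Otherwise, we lower it with probability $[\delta_{it}(X_{it})-\lambda_{it}]^+/(1-\lambda_{it})$. These coins are independent across legs. Given the past, the shadow capacity thus falls with probability exactly $\delta_{it}(X_{it})$. In particular, $X_{it}$ has law $\mu_{it}$ and is never negative.

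**Proposition 6** *The expected revenue of this policy is at least $\mathrm{Val}-O(D/n)$.*

**Proof** Fix at most four distinct spoke legs and condition on the past. Consider the indicators that the period $t$ request is approved and uses each of these legs. By (2), the probability that two or more indicators equal one is $O(g_t/m^2)$, both under their joint law and under the product of their marginals. These two laws have the same marginals, so they are within $O(g_t/m^2)$ in total variation. The independent coins cannot increase this distance. Coupling period by period, the shadow paths of these legs are within total variation $O(D/m^2)=O(\Gamma/m)$ of independent copies of their chains.

We first bound the loss on the spoke legs. Let $\bar\lambda_{it}(r)$ be the expression for $\lambda_{it}$ with the state of anchor $i$ set to $r$ and the state of the other anchor $k$ averaged under $\mu_{kt}$. Then $\mu_{it}(r)\,\bar\lambda_{it}(r)=\mathrm{use}_{itr}(\sigma)$.

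The difference $\lambda_{it}-\bar\lambda_{it}(X_{it})$ is a sum of $m$ terms indexed by $k$, each of size $O(g_t/m^2)$ by (7). When $i,k,k'$ are distinct, the product of terms $k$ and $k'$ has mean zero under independent chains. There are only $O(m)$ other products. Therefore,

$$\mathbb E\big(\lambda_{it}-\bar\lambda_{it}(X_{it})\big)^2=O\Big(\frac{g_t^2}{m^2}\cdot\frac{1+\Gamma}{m}\Big).$$

Since $\Gamma<n^2$ and $m>n^8$, it follows that $\sum_{i,t}\mathbb E|\lambda_{it}-\bar\lambda_{it}(X_{it})|=O(D/n)$.

The shadow capacity of leg $i$ falls at most $c_i$ times. Hence $[N_i-c_i]^+$ is at most the number of approvals on this leg that are not accompanied by a fall. Such an approval has conditional probability $[\lambda_{it}-\delta_{it}(X_{it})]^+$ in period $t$. Thus,

$$\sum_{i\in\mathcal S}\mathbb E[N_i-c_i]^+\le\sum_{i,t,r}[\mathrm{use}_{itr}(\sigma)-\mu_{it}(r)\,\delta_{it}(r)]^++O(D/n).$$

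For a trunk leg $l$, the count $N_l$ is the sum of a mean-zero martingale with variance at most $D$ and the quantity

$$\sum_{i,k}\Big\{\sum_{t,j}a_{lj}\,P_t(j,i,k)\,u_t(j,i,k,X_{it},X_{kt})\Big\}.$$

Each term in braces is $O(D/m^2)$ and depends on at most two shadow paths. Center each term at the mean it would have if its two paths were independent. These means add up to $\mathrm{use}_l(\sigma)$. In the square of the centered sum, a product with four distinct legs has expectation $O(\Gamma/m)\,(D/m^2)^2$, and there are $O(m^3)$ other products. Using $D>m/n>n^7$, we get

$$\mathbb E|N_l-\mathrm{use}_l(\sigma)|=O\big(\sqrt D+D\sqrt{(1+\Gamma)/m}\big)=O(D/n).$$

The same computation with $f_j$ in place of $a_{lj}$ shows that the approved fares have expectation $\mathrm{rev}(\sigma)+O(D/n)$. Substituting these estimates into (3) and comparing with (12) gives the result. □

**Proof of Theorem 1** Section 3 gives $\mathrm{Rev}\le V_1(c)\le Z_d^{\rm ALP}\le Z_d$ for any policy. Section 4.1 provides the policy in the three simple cases. In the remaining case, Propositions 6, 5 and 4 give

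$$\mathrm{Rev}\ge\mathrm{Val}-O(D/n)\ge\tilde V-O(D/n)\ge Z_d-O(D/n).$$

Solving (5), computing the plan and updating the shadow capacities all fit within the stated running time. □

## 7 Networks with Sparse Demand

In this section, we show that Theorem 1 fails without density, and that changing the basis does not help. We allow arbitrary basis functions, which may depend on the time period, the network, the itineraries and the request probabilities. We also allow (4) to be solved exactly. The notation of Sections 4 to 6 is not used here.

**Theorem 7** *There is a constant $\gamma>0$ such that, for infinitely many $m$, there is a single-hub network with $m$ unit-capacity legs and fixed request probabilities that has the following property. For any spaces $\mathcal B_1,\ldots,\mathcal B_\tau$, each of dimension at most $2^{\gamma m}$, there are fares in $\{0,1\}$ for which the optimal value of (4) is at least $V_1(c)+\gamma m\ge(1+\gamma)V_1(c)$.*

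**Proof** Let $\Delta=20{,}000$ and $p=1/(19{,}200\,\Delta)$. By Gallager (1963), there are $\gamma_0>0$ and arbitrarily large $N\times M$ binary matrices, with three ones per column and $\Delta$ ones per row, in which every nonempty set of columns that sums to zero modulo two has at least $\gamma_0M$ members. Fix such a matrix. We call its rows variables and identify each column $e$ with its three variables. Note that $N=3M/\Delta$.

*Step 1: The network.* Each variable $v$ has two inbound legs $(v,0)$ and $(v,1)$ and one outbound selector leg. Each column $e$ has eight outbound clause legs $(e,s)$, one for each $s\in\{0,1\}^e$. Thus $m=3N+8M\le9M$. The fares are indexed by $b\in\{0,1\}^M$. Every potential request has its own period, and there are four phases.

1. Each clause leg is requested by itself with probability $1/2$, at fare one.
2. For each $v$, the two itineraries that join $(v,0)$ and $(v,1)$ to the selector leg of $v$ are requested with certainty, at fare one.
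3. Each clause leg is requested by itself with probability $1-p$, at fare one.
4. For each $(e,s)$, $v\in e$ and $r\in\{0,1\}$, the itinerary that joins $(v,r)$ to $(e,s)$ is requested with certainty. Its fare is one if $r\ne s_v\oplus b_e$ and zero otherwise.

A seat is worth at most one, so it is optimal to serve single-leg requests whenever possible. After the first phase, the vector $x$ of clause capacities is then uniform on $\{0,1\}^{8M}$. Below, $\mathbb E$, inner products and norms refer to this uniform law.

Let $V^b(x)\in[0,m]$ be the value function at the end of the first phase. For a feasible solution to (4), let $\varphi^b(x)$ be its approximation at the same states and period. Then $\varphi^b\ge V^b$. Applying the constraints of (4) along the first phase gives

$$\vartheta_1(c)-V_1(c)\ge\mathbb E\varphi^b-\mathbb EV^b.\tag{18}$$

*Step 2: The value function.* An inbound leg can be used in the last phase with probability at most $8\Delta p<1$. It is therefore optimal to serve exactly one request for each variable in the second phase. This amounts to choosing an assignment $z\in\{0,1\}^N$ and leaving the legs $(v,z_v)$ available.

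Clause leg $(e,s)$ then has a fare-one connection to an available leg, unless $s$ equals $s(e,z)=(z_v\oplus b_e)_{v\in e}$. A clause leg that is available after the first phase survives the third with probability $p$. If it survives and has such a connection, then it can be sold whenever no other surviving clause leg shares a variable with it. At most $24\Delta$ clause legs share a variable with it, so conflicts cost at most $8M\cdot24\Delta p^2=pM/100$ in expectation. Writing $|\cdot|$ for the number of ones, we obtain

$$0\le N+|x|-p\min_z\sum_ex_{e,s(e,z)}-V^b(x)\le pM/100.\tag{19}$$

For each $z$, the sum in (19) is binomial with parameters $M$ and $1/2$. By the maximal inequality for sub-Gaussian variables, the expected minimum is at least $M/2-\sqrt{MN\log(2)/2}\ge0.49M$. Hence $\mathbb EV^b\le N+4M-0.49\,pM$.

*Step 3: A more favorable law.* Let $\chi_e(x)=\frac14\sum_s(-1)^{|s|}x_{e,s}$. These functions are independent and lie in $[-1,1]$. They satisfy $\mathbb E\chi_e=0$, $\mathbb E\chi_e^2=1/8$ and $\mathbb E\{x_{e,s}\chi_e\}=(-1)^{|s|}/16$. Define the probability density

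$$\psi^b(x)=2^{-N}\sum_z\prod_e\Big(1-(-1)^{b_e+\sum_{v\in e}z_v}\chi_e(x)\Big).$$

Under the component indexed by $z$, the mean of $|x|$ is still $4M$, but each $x_{e,s(e,z)}$ has mean $7/16$. By (19),

$$\langle V^b,\psi^b\rangle\ge N+4M-(7/16+0.01)\,pM\ge\mathbb EV^b+0.04\,pM.\tag{20}$$

Expanding the product and averaging over $z$ leaves

$$\psi^b=\sum_U\prod_{e\in U}\big(-(-1)^{b_e}\chi_e\big),$$

where $U$ ranges over the sets of columns that sum to zero modulo two. The products $\prod_{e\in U}\chi_e$ are orthogonal, with squared norm $8^{-|U|}$. Let $\mathbb E_b$ denote the average over all $b$. Then $\mathbb E_b\,\psi^b(x)=1$ for every $x$. By orthogonality in $b$ and Bessel's inequality in $x$, every function $\varphi$ satisfies

$$\mathbb E_b\,\langle\varphi,\psi^b-1\rangle^2\le8^{-\gamma_0M}\,\|\varphi\|_2^2.\tag{21}$$

*Step 4: No small basis works for every $b$.* Suppose that the spaces have dimension at most $2^{\gamma_0M/2}$, and that for every $b$ some feasible solution has gap at most $0.02\,pM$. By (18), $\|\varphi^b\|_1=\mathbb E\varphi^b\le\mathbb EV^b+0.02\,pM\le2m$.

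All the functions $\varphi^b$ lie in one space of dimension $K\le2^{\gamma_0M/2}$. By Auerbach's lemma, this space has a basis $\phi_1,\ldots,\phi_K$ with $\|\phi_k\|_1=1$, in which each coefficient of any $\varphi$ is at most $\|\varphi\|_1$ in absolute value. Let $G$ be the set of states at which $|\phi_k|\le Km$ for all $k$. By Markov's inequality, the complement of $G$ has probability at most $1/m$. Also, $\|\phi_k\mathbf 1_G\|_2^2\le Km$.

Expanding $\varphi^b$ in this basis, applying (21) to each $\phi_k\mathbf 1_G$, and using $\varphi^b\ge0$, we get

$$\mathbb E_b\,\langle\varphi^b\mathbf 1_G,\psi^b\rangle\le\mathbb E_b\,\mathbb EV^b+0.02\,pM+2\,(mK)^{3/2}\,8^{-\gamma_0M/2}.$$

On the other hand, using $\varphi^b\ge V^b$, $V^b\le m$, $\mathbb E_b\,\psi^b=1$ and (20), we get

$$\mathbb E_b\,\langle\varphi^b\mathbf 1_G,\psi^b\rangle\ge\mathbb E_b\,\langle V^b,\psi^b\rangle-1\ge\mathbb E_b\,\mathbb EV^b+0.04\,pM-1.$$

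The last term in the upper bound tends to zero, so the two bounds contradict each other for large $M$. Hence some $b$ leaves a gap of at least $0.02\,pM$. Since $V_1(c)\le m\le9M$, the theorem holds with $\gamma=\min\{\gamma_0/18,\ p/450\}$. □

These instances satisfy the load and fare conditions of Corollary 2 with an absolute constant $\alpha$, so density is the only hypothesis that fails. With unit capacities, the level $d$ basis has dimension $\sum_{k\le d}\binom mk$. Its gap therefore stays bounded away from zero until $d$ is a constant fraction of $m$. Theorem 7 also covers methods that select basis functions after seeing the fares, provided that they select from a fixed collection of at most $2^{\gamma m}$ functions.

## 8 Conclusions

We studied whether approximate linear programs for network revenue management can be both accurate and tractable. On hub networks with a fixed number of trunk legs and dense demand, interactions among a bounded number of spoke legs achieve any fixed accuracy per request. With bounded load factors and fare ratios, this gives a polynomial-time approximation scheme and a matching upper bound from a compact linear program. Without density, a basis chosen before the fares may need exponential size, even with a single hub.

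Several questions remain. We did not optimize the exponent $1/8$, and the true rate of convergence is open. It would also be useful to know whether the greedy policy of the level $d$ approximation is near-optimal, and whether similar guarantees hold when spoke legs differ widely in demand or when customers choose among itineraries.
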